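# The Memory Cost of Execution Delay in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When actions take effect $m$ steps after they are selected, an agent can act optimally by storing its pending actions, which takes $|\mathcal A|^m$ memory states. Derman, Dalal and Mannor (2021) stated that time-dependent Markov policies, which store nothing, are already optimal. We show that this statement is false and determine what replaces it. Exact optimality can require all $|\mathcal A|^m$ memory states, even with two states and two actions. Near-optimality is far cheaper. In every finite MDP, at all but a $\delta$-fraction of the delays in any range $[M,2M)$, some $\varepsilon$-optimal policy uses $\tilde O(|\mathcal S|^2/(\varepsilon\delta))$ bits. This bound does not grow with the delay or the number of actions, and it is logarithmic in the horizon. For fixed $|\mathcal S|,\varepsilon,\delta$, an $\varepsilon$-optimal policy at these delays can be computed in polynomial time. We prove that the rate $1/\varepsilon$ is optimal up to a logarithm and that polynomial dependence on $|\mathcal S|$ is necessary. Exceptional delays are unavoidable too: an MDP with $\mathrm{polylog}(m)$ states can require $\Omega(m)$ bits at delay $m$ and constant accuracy.

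## 1 Introduction

A controller that works through a slow actuator or a network always has commands in flight. To interpret a new observation, it may need to know which corrections it has already ordered. Keeping all of them makes the policy's domain exponential in the delay. Keeping none risks correcting the same disturbance twice. We ask how much must be kept.

The main theorem of Derman et al. (2021, Thm. 5.1) answers that the current state and a clock are enough. Valensi et al. (2024, Thm. 4.2) extend that answer to random delays. We give a counterexample. We then show that the aim of the theorem, avoiding exponential dependence on the delay, can still be met approximately, with no assumption on the dynamics.

**Related works.** Storing the whole queue is the classical solution (Altman & Nain, 1992; Katsikopoulos & Engelbrecht, 2003). Recent learning algorithms have polynomial regret but still act on this augmented space (Chen et al., 2023; Lee & Jamieson, 2026). Walsh et al. (2009) avoid it for nearly deterministic dynamics. Lee, Kim and Han (2026) merge queues that predict the same state distribution. Their abstraction is exact for deterministic dynamics, and otherwise its loss bound depends on the transition error that merging creates. Liotet (2023) notes that discarding the queue makes the problem partially observable. In safety games with delay, memoryless strategies are known to be insufficient (Chen et al., 2021). We know of no earlier memory bound for general delayed MDPs that is independent of the delay and logarithmic in the horizon.

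Several of our tools come from elsewhere. Cutting a play into blocks and keeping only the effect of each block is a method from delay games (Holtmann et al., 2012; Winter & Zimmermann, 2020). Selecting several actions at once is called action chunking in robotics, where its link to delayed policies has been noted (Lazzati et al., 2026; Zhu et al., 2026). Our rounding step is a simulation lemma in the sense of Kearns and Singh (2002). The lower bounds use standard fingerprinting (Motwani & Raghavan, 1995). One of them makes the agent maintain a counter that the environment checks, as in lower bounds for delay games (Klein & Zimmermann, 2016).

**Contributions.**

1. The worst-case memory needed for exact optimality is exactly $|\mathcal A|^m$ states. In particular, Markov policies are not sufficient (Thm. 3.1).
2. At every delay, a small memory suffices to compete with all history-dependent policies that face a slightly longer delay (Thm. 4.1).
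3. Our main result: at most delays, a number of bits that does not grow with the delay suffices for $\varepsilon$-optimality (Thm. 4.2). A planning algorithm accompanies it (Prop. 5.1).
4. Three lower bounds show that the factor $1/\varepsilon$, a polynomial factor in $|\mathcal S|$, and the exceptional delays are all necessary (Thms. 6.1–6.3).

## 2 Preliminaries: Execution Delay and Finite Memory

An MDP has finite state and action sets $\mathcal S,\mathcal A$ of sizes $S\ge2$ and $A$, a kernel $P$, rewards $r(s,a)\in[0,1]$, and a discount $\gamma\in(0,1)$. We also count as part of it an initial state distribution and a sequence of default actions $\bar a_0,\bar a_1,\dots$. The horizon is $H:=1/(1-\gamma)$.

Under delay $m\ge1$, we have $a_t=\bar a_t$ for $t<m$. At time $t$ the agent observes $s_t$ and selects $a_{t+m}$, and then $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. A history-dependent policy may use $s_0,\dots,s_t$ and all its earlier selections. We use the delayed value of Derman et al. (2021), scaled to $[0,1]$:
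$$V_m^\pi:=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^t r(s_{t+m},a_{t+m}),\qquad V_m^*:=\sup_\pi V_m^\pi .$$
A policy is *$\varepsilon$-optimal* if $V_m^\pi\ge V_m^*-\varepsilon$.

**Definition 2.1 (Controller).** A controller with $K$ memory states keeps a variable $z_t\in\{1,\dots,K\}$, with $z_0$ fixed. At time $t$ it draws $(a_{t+m},z_{t+1})$ from a distribution that depends only on $(t,s_t,z_t)$.

Such a controller uses $\log_2K$ bits. The clock is free, so $K=1$ gives exactly the non-stationary randomized Markov policies. We use three basic facts.

- **(F1)** The tuple $(s_t,a_t,\dots,a_{t+m-1})$ is the state of an ordinary MDP. Hence a deterministic controller with $K=A^m$ is optimal (Katsikopoulos & Engelbrecht, 2003).
- **(F2)** Every controller is matched or beaten by a deterministic one with the same $K$. Indeed, drawing its response to each $(t,s,z)$ in advance expresses it as a mixture of deterministic controllers. For $K=1$ this is Thm. 5.2 of Derman et al. (2021), which remains valid.
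- **(F3)** $V_m^*\ge\gamma V_{m+1}^*$. An agent with delay $m$ can select $\bar a_m$ first and then imitate any policy with delay $m+1$, and rewards are nonnegative.

## 3 Markov Policies Are Not Sufficient: A Counterexample

**Example 3.1 (Noisy integrator).** Let $\mathcal S=\mathcal A=\mathbb Z_n$ with $n\ge2$, and let $\lambda\in(0,1)$. The initial state and all default actions are $0$. The dynamics and reward are
$$s_{t+1}=s_t+a_t+\xi_t,\qquad r(s,a)=\mathbf 1\{s+a=0\}.$$
The $\xi_t$ are independent. Each is set to $0$ with probability $\lambda$ and is drawn uniformly from $\mathbb Z_n$ otherwise.

An optimal agent cancels each disturbance exactly once. Its queue therefore records $m$ disturbances, and none of them can be forgotten. The proof is in Appx. A.

**Theorem 3.1.** *In Example 3.1, for every $m\ge1$ and every $\gamma$, the smallest optimal controller has exactly $A^m$ memory states. Moreover, no Markov policy reproduces the laws of $(s_{t-m},a_t)$, $t\ge m$, under an optimal policy.*

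**Remark 3.1.** The second assertion contradicts Thm. 5.1 of Derman et al. (2021), and hence its extension to random delays. The proof in their Appx. C.3 treats $a_t$ and $s_t$ as independent given $s_0$, on the grounds that $a_t$ was selected earlier. But both depend on the same past. With $m=1$, the optimal policy above has $a_2=-\xi_0$ and $s_2=\xi_0+\xi_1$. Their experiments are not contradicted, since their algorithm Delayed-Q feeds the pending queue to a forward model and so uses memory.

## 4 Block MDP: A Coarser Formulation

Fix $k\in\{1,\dots,m\}$ and set
$$t_j:=\lfloor jm/k\rfloor,\qquad \ell_j:=t_{j+1}-t_j,\qquad L:=\lceil m/k\rceil-1 .$$
Then $t_{j+k}=t_j+m$ and $\lfloor m/k\rfloor\le\ell_j\le L+1$. Group the actions into words $w_j:=(a_{t_j},\dots,a_{t_{j+1}-1})$. At time $t_j$, the queue consists of exactly $k$ words.

For a word $w$ of length $\ell$ executed from state $s$, let $P_w(s,\cdot)$ be the law of the final state. Let $\rho_w(s)\in[0,1]$ be the expected discounted reward of those $\ell$ steps, divided by $\sum_{i<\ell}\gamma^i$. We call $(P_w,\rho_w)\in[0,1]^{S(S+1)}$ the *signature* of $w$.

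**Definition 4.1 (Block MDP).** At stage $j$, the state is $(s,w_j,\dots,w_{j+k-1})$ and the action is a word $w_{j+k}\in\mathcal A^{\ell_j}$. The next state is $(s',w_{j+1},\dots,w_{j+k})$ with $s'\sim P_{w_j}(s,\cdot)$. The reward is $c_j\rho_{w_j}(s)$, where
$$c_j:=0\quad(j<k),\qquad c_j:=\gamma^{t_j-m}-\gamma^{t_{j+1}-m}\quad(j\ge k).$$
The words $w_0,\dots,w_{k-1}$ consist of default actions. Let $B^*$ be the optimal expected total reward.

A policy for this MDP runs at delay $m$: it reads the state at time $t_j$ and then emits $w_{j+k}$ one letter at a time. Ignoring the other observations costs no more than $L$ extra steps of delay, as we prove in Appx. B.1.

**Lemma 4.1.** $\gamma^LV^*_{m+L}\le B^*\le V_m^*$.

The block MDP depends on a word only through its signature, whose dimension does not depend on the word's length. We can therefore restrict the agent to a small dictionary of words. This gives the next result, proved in Appx. B.2.

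**Theorem 4.1 (Every delay).** *Let $1\le k\le m$, $\varepsilon\in(0,1)$ and $T:=\lceil H\ln(1/\varepsilon)\rceil$. In every MDP there is a deterministic controller $\pi$ with $V_m^\pi\ge\gamma^LV^*_{m+L}-\varepsilon$ and*
$$\ln K\le\min\Big\{kS(S+1)\ln\Big\lceil\frac{S(1+2Hk/m)}{\varepsilon}\Big\rceil,\ \Big\lceil\frac{Tk}{m}\Big\rceil\ln S\Big\}.$$

It remains to compare the delays $m$ and $m+L$. By (F3), the sequence $\gamma^mV_m^*$ is non-increasing, so sharp drops must be rare. Appx. B.3 turns this into our main result.

**Theorem 4.2 (Most delays).** *There is an absolute constant $C$ with the following property. Take any MDP, any integer $M\ge1$ and any $\varepsilon,\delta\in(0,1)$, and let $h:=\max\{1,H/M\}$. For all but at most $\delta M$ of the delays $m\in[M,2M)$, there is an $\varepsilon$-optimal deterministic controller with*
$$\ln K\le\frac{C}{\varepsilon\delta}\,\min\Big\{S^2\ln\frac{2Sh}{\varepsilon\delta},\ \ h\,\ln S\,\ln\frac2\varepsilon\Big\}.$$

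**Remark 4.1.** The benchmark here is the best history-dependent policy at the same delay. Augmentation has $\ln K=m\ln A$, whereas neither term above grows with $m$ or $A$. The first term is logarithmic in the horizon. The second is logarithmic in $S$, and is the better one when the delay is comparable to the horizon.

## 5 A Planning Algorithm: Block-DP

The dictionary can be built without enumerating all words.

**Algorithm description.** Given $m,k,\varepsilon$, put $\theta:=\varepsilon/(1+2Hk/m)$ and $J:=k+\lceil Tk/m\rceil$, with $T$ as in Thm. 4.1. To *prune at resolution $R$*, divide each signature coordinate into $\lceil R\rceil$ equal intervals and keep one word from each occupied cell.

1. For each $\ell\in\{\lfloor m/k\rfloor,\lceil m/k\rceil\}$, start from the empty word. Repeat $\ell$ times: extend every kept word by every action, then prune at resolution $S\ell/\theta$.
2. Prune once more at resolution $S/\theta$, obtaining the dictionary $\mathcal D_\ell$.
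3. Fix all words of index at least $J$ to arbitrary dictionary words. Maximize the reward of the stages $j<J$ by backward induction, using only dictionary words as actions.

**Proposition 5.1.** *Let $\kappa:=\min\{k,\lceil Tk/m\rceil\}$. Block-DP returns a controller of value at least $\gamma^LV^*_{m+L}-2\varepsilon$, using $A\cdot(S(m+H)/\varepsilon)^{O(\kappa S^2)}$ arithmetic operations. For fixed $S,\varepsilon,\delta$, a suitable choice of its parameters gives an $\varepsilon$-optimal controller at all but $\delta M$ delays in $[M,2M)$, in a number of operations polynomial in $A$, $m$ and $H$.*

The proof is in Appx. C. For comparison, policy iteration on the augmented MDP, as analyzed by Derman et al. (2021, Sec. 4), handles $SA^m$ states.

## 6 Lower Bounds

The following results apply to randomized, time-dependent controllers. They are proved in Appx. D.

**Dependence on the accuracy.** Our first MDP rewards the agent for following a random signal and for recalling its own earlier actions.

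**Theorem 6.1.** *For every integer $M\ge2$ and every $\varepsilon\in(0,1)$, there is an MDP with six states, four actions and $H=M$ such that, at every delay $m\in[M,2M)$, every $\varepsilon$-optimal controller satisfies*
$$\ln(2K)\ge2^{-31}\min\{M,1/\varepsilon\}.$$

Combine this with (F1) and Thm. 4.2. For fixed $S\ge6$, $A\ge4$ and $\delta$, and for $H=M$, the worst-case number of bits needed at most delays is of order $\min\{m,1/\varepsilon\}$, up to a factor $\ln(2/\varepsilon)$.

**Dependence on the number of states.** With a longer horizon, the environment can make the agent accumulate a string and keep it.

**Theorem 6.2.** *For all integers $N,M\ge1$, there is an MDP with $S=96N+1$ and $H=32NM$ such that, at every delay $m\in[M,2M)$, every $\frac18$-optimal controller has $K\ge2^N/(16S)$.*

Here $\ln K=\Omega(S)=\Omega(h)$. Thus $S^2$ in Thm. 4.2 cannot be replaced by a power of $S$ below one, and the second bound is optimal in $h$ up to a logarithm.

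**Exceptional delays.** A small environment can also be tuned to one particular delay.

**Theorem 6.3.** *For every sufficiently large $m$, there is an MDP with $O(\log^{20}m)$ states and $H=m$ in which every $2^{-15}$-optimal controller at delay $m$ has $K>2^{m/2}$.*

In this same MDP, Thm. 4.2 gives $2^{-15}$-optimal controllers with $O(\log\log m)$ bits at 99% of the delays in $[m,2m)$. So neither the exceptional set in Thm. 4.2 nor the extra delay in Thm. 4.1 can be removed.

## 7 Discussion

Under execution delay, a clock cannot replace memory. Exact optimality may need the whole queue, while near-optimality at most delays needs only a short summary of it.

Some gaps remain. For long horizons, the optimal power of $S$ lies between one and two. We have not determined the logarithmic factors or the best dependence on $\delta$. The state space in Thm. 6.3 grows slowly with $m$, so we do not know whether a bound like that of Thm. 4.2 holds at every delay when $S$ is fixed. Finally, the exponent in Prop. 5.1 is large, and we make no claim that Block-DP is practical.

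# Appendix

## A Markov Policies Are Not Sufficient: A Counterexample

### A.1 Proof of Theorem 3.1

The sum $\xi_t+\dots+\xi_{t+m-1}$ is independent of $(s_t,a_t,\dots,a_{t+m})$. Its law is a mixture of the point mass at $0$, with weight $\lambda^m$, and the uniform law. Hence
$$\mathbb E\,r(s_{t+m},a_{t+m})=\frac{1-\lambda^m}{n}+\lambda^m\,\mathbb P(s_t+a_t+\dots+a_{t+m}=0).$$
A history-dependent policy can always choose $a_{t+m}$ to make this sum vanish. So a policy is optimal if and only if, almost surely,
$$s_t+a_t+\dots+a_{t+m}=0\qquad\text{for all }t\ge0.\tag{1}$$

By (F1), $n^m$ memory states suffice. For the converse, by (F2), consider an optimal deterministic controller. Every finite state sequence starting at $0$ has positive probability, so (1) holds along all of them. Subtracting (1) at $t$ from (1) at $t+1$ gives $a_{t+m+1}=-\xi_t$. Thus
$$(a_{m+1},\dots,a_{2m})=-(\xi_0,\dots,\xi_{m-1}),$$
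and this queue takes all $n^m$ values as $(s_0,\dots,s_m)$ varies.

If $K<n^m$, two sequences $(s_0,\dots,s_m)$ with different queues lead to the same $z_{m+1}$. Extend both by $s_{m+1}=s_{m+2}=\dots=0$. The two runs then have the same actions $a_t$ for all $t>2m$. Let $i\in[m+1,2m]$ be the last index at which their actions differ. The left sides of (1) at $t=i$ differ in exactly one term, so they cannot both vanish. Hence $K\ge n^m$.

Finally, $\mathbb P(s_{t+1}=0)=\lambda\,\mathbb E\,r(s_t,a_t)+(1-\lambda)/n$, so the laws of the states determine the value. A Markov policy that reproduced the laws of $(s_{t-m},a_t)$ for all $t\ge m$ would therefore be optimal with $K=1<n^m$. ∎

## B Block MDP: A Coarser Formulation

### B.1 Proof of Lemma 4.1

The weights $c_j$ are nonnegative and sum to one. The finite-horizon optimal values of the block MDP therefore converge to functions $U_j$ with $0\le U_j\le\sum_{i\ge j}c_i$. For $x=(s,w_j,\dots,w_{j+k-1})$, they satisfy
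$$U_j(x)=c_j\rho_{w_j}(s)+\max_{w\in\mathcal A^{\ell_j}}\sum_{s'}P_{w_j}(s,s')\,U_{j+1}(s',w_{j+1},\dots,w_{j+k-1},w).\tag{2}$$
A deterministic policy that picks a maximizer in (2) attains $B^*=\mathbb E\,U_0(x_0)$. When run at delay $m$, its value equals its total reward in the block MDP. Hence $B^*\le V_m^*$.

Now run an optimal deterministic policy for delay $m+L$, and put $x_j:=(s_{t_j},w_j,\dots,w_{j+k-1})$. Every action $a_t$ with $t<t_{j+k+1}=t_{j+1}+m$ is either a default action or was selected at time
$$t-m-L\le t_{j+1}-1-L\le t_j .$$
So $x_j$ and $w_{j+k}$ are functions of $s_0,\dots,s_{t_j}$. Conditionally on these states, $s_{t_{j+1}}$ has law $P_{w_j}(s_{t_j},\cdot)$, and the normalized reward of block $j$ has mean $\rho_{w_j}(s_{t_j})$. By (2),
$$\mathbb E\,U_j(x_j)\ge c_j\,\mathbb E\,\rho_{w_j}(s_{t_j})+\mathbb E\,U_{j+1}(x_{j+1}).$$
Summing over $j$ and dropping the first $L$ rewards gives
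$$B^*\ge(1-\gamma)\,\mathbb E\sum_{t\ge m}\gamma^{t-m}r(s_t,a_t)\ge\gamma^LV^*_{m+L}.\qquad∎$$

### B.2 Proof of Theorem 4.1

By Lemma 4.1, it suffices to reach the value $B^*-\varepsilon$ under each of the two memory bounds. Write an optimal deterministic block policy as a family of maps $(s_{t_0},\dots,s_{t_j})\mapsto w_{j+k}$.

*Step 1: a dictionary.* For words of equal length, define the pseudometric
$$d(w,w'):=\max_s\max\big\{\|P_w(s,\cdot)-P_{w'}(s,\cdot)\|_{\rm TV},\ |\rho_w(s)-\rho_{w'}(s)|\big\}.$$
Let $\theta:=\varepsilon/(1+2Hk/m)$. Divide each signature coordinate into $\lceil S/\theta\rceil$ equal intervals, and keep one word from each occupied cell. For each length this gives a dictionary of at most
$$D:=\lceil S/\theta\rceil^{S(S+1)}$$
words. Two words in the same cell are at distance at most $\theta/2$. Below we use only that every word $w$ has a dictionary word $\phi(w)$ with $d(w,\phi(w))\le\theta$.

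*Step 2: the rounding error.* Consider the policy that applies the optimal maps to its own observed states, but plays $\phi(w)$ whenever they prescribe $w$. Couple it with the optimal block policy.

The two runs agree on $s_{t_0},\dots,s_{t_k}$, because the first $k$ words are defaults. If they agree through $s_{t_j}$ with $j\ge k$, they execute words $w$ and $\phi(w)$ from the same state. Their stage rewards then differ by at most $c_j\theta$, and their next states can be coupled to differ with probability at most $\theta$. So the runs have separated by stage $j$ with probability at most $(j-k)\theta$. The total loss is at most
$$\theta\sum_{j\ge k}c_j(j-k+1)=\theta\sum_{j\ge k}\gamma^{t_j-m}\le\frac{\theta}{1-\gamma^{\lfloor m/k\rfloor}}\le\theta\Big(1+\frac{H}{\lfloor m/k\rfloor}\Big)\le\varepsilon .$$
Here we used $\gamma^{-\ell}\ge1+\ell/H$ and $\lfloor m/k\rfloor\ge m/(2k)$.

*Step 3: the first bound.* By Step 2, the block MDP restricted to dictionary actions has optimal value at least $B^*-\varepsilon$. As in (2), it has an optimal deterministic policy that depends only on the stage and the current block state.

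To implement this policy, store $(w_{j+1},\dots,w_{j+k})$ at the times $t_j<t\le t_{j+1}$. Default words are known from the clock and need no storage. At time $t_j$, the memory and $s_{t_j}$ together give the block state, so the controller can choose $w_{j+k}$ and emit its first letter. It reads the remaining letters from memory. Thus $K\le D^k$.

*Step 4: the second bound.* Alternatively, store every observed $s_{t_j}$ with $t_j<T$. There are $\lceil Tk/m\rceil$ such indices. This reproduces all selections of the optimal block policy at times $t<T$. Acting arbitrarily afterwards loses at most $\gamma^T\le\varepsilon$. ∎

### B.3 Proof of Theorem 4.2

Let $L_0:=\lfloor\varepsilon\delta\min\{M,H\}/4\rfloor$ and $g(m):=V_m^*-\gamma^{L_0}V^*_{m+L_0}$. By (F3), $g(m)\ge0$. Since all values lie in $[0,1]$, telescoping gives
$$\sum_{m=M}^{2M-1}g(m)\le\sum_{m=M}^{2M-1}\big(V_m^*-V^*_{m+L_0}\big)+M(1-\gamma^{L_0})\le L_0+\frac{ML_0}{H}\le\frac{\varepsilon\delta M}{2}.$$
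Hence $g(m)>\varepsilon/2$ for at most $\delta M$ delays.

Fix any other $m\in[M,2M)$ and take $k:=\lceil m/(L_0+1)\rceil$. Then $1\le k\le m$ and $L\le L_0$. By (F3), Thm. 4.1 with accuracy $\varepsilon/2$ gives a controller of value at least
$$\gamma^{L_0}V^*_{m+L_0}-\varepsilon/2\ge V_m^*-\varepsilon .$$

It remains to bound its memory. Since $L_0+1>\varepsilon\delta\min\{M,H\}/4$,
$$k\le\frac{9}{\varepsilon\delta}\quad\text{if }M\le H,\qquad k\le\frac{5m}{\varepsilon\delta H}\quad\text{if }M>H.\tag{3}$$
In both cases $Hk/m\le9h/(\varepsilon\delta)$. Also $T=\lceil H\ln(2/\varepsilon)\rceil\le3H\ln(2/\varepsilon)$. So the second bound of Thm. 4.1 gives the second bound claimed.

If $M\le H$, the first bound of Thm. 4.1 and (3) give the first bound claimed. If $M>H$, then $h=1$ and the second claimed bound is already the smaller one. ∎

## C A Planning Algorithm: Block-DP

### C.1 Proof of Proposition 5.1

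For an action $a$, we have $P_{wa}=P_wP_a$ and $\rho_{wa}=\alpha\rho_w+(1-\alpha)P_w\,r(\cdot,a)$, where $\alpha\in[0,1]$ depends only on the length of $w$. Therefore $d(wa,w'a)\le d(w,w')$.

Each pruning in step 1 moves a word by at most $\theta/(2\ell)$. By induction, every word of length $\ell$ is within $\theta/2$ of a word kept after step 1, and so within $\theta$ of $\mathcal D_\ell$. Steps 2 and 3 of Appx. B.2 thus apply to these dictionaries. Ignoring the stages $j\ge J$ loses at most $\gamma^{t_J-m}\le\gamma^T\le\varepsilon$ more. This proves the value bound.

Since $1/\theta\le3H/\varepsilon$ and $\ell\le m$, building the dictionaries and the signatures of the default words takes $A\cdot(S(m+H)/\varepsilon)^{O(S^2)}$ operations. Backward induction has $J\le m+T$ stages. Only the words with index in $[k,J)$ vary, so each stage has at most $SD^\kappa$ states and $D$ actions. This proves the operation count.

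For the last assertion, take $k$ as in Appx. B.3 and accuracy $\varepsilon/4$. The output is $\varepsilon$-optimal whenever $g(m)\le\varepsilon/2$. By (3), $\kappa=O(\ln(4/\varepsilon)/(\varepsilon\delta))$. ∎

## D Lower Bounds

By (F2), we consider only deterministic controllers. Notation introduced in each subsection is local to it.

### D.1 Proof of Theorem 6.1

The claim is trivial for $\varepsilon>2^{-23}$, since $\ln(2K)\ge\ln2$. Otherwise, set
$$\ell:=\max\{1,2^{23}\varepsilon M\}\in[1,M],\qquad\lambda:=1-1/\ell,\qquad p:=1/M,\qquad\gamma:=1-p .$$

**The MDP.** There are two *live* states $x\in\{\pm1\}$ and four absorbing *frozen* states $(y,y')\in\{\pm1\}^2$. Actions are pairs $(u,v)\in\{\pm1\}^2$, and the default action is $(1,1)$. The initial state is a uniform live state.

From a live state $x$, the action $(u,v)$ leads to $(x,xu)$ with probability $p$. Otherwise the state stays live, and its sign is kept with probability $\lambda$ and redrawn uniformly with probability $1-\lambda$. The reward is $1/2$ in live states and $(2+uy+vy')/4$ in frozen states.

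Realize the process by an infinite sign chain $(x_t)$ and an independent freezing time. Then $\mathbb E[x_{t+i}\mid x_0,\dots,x_t]=\lambda^ix_t$. With the convention $0^0=1$, put
$$\beta:=(1-p)\lambda,\qquad\Lambda:=p\sum_{i<m}\beta^i,\qquad\alpha_i:=p\beta^i/\Lambda,\qquad\omega_t:=(1-p)^{2t}.$$
The weights $\alpha_0,\dots,\alpha_{m-1}$ sum to one.

*Step 1: reduction to recall.* Let $(u_t,v_t)$ and $z_t$ be the actions and memory that the controller produces when fed $x_0,x_1,\dots$ without freezing. Put $b_t:=x_tv_{t+m}$.

The process is live at time $t$ with probability $(1-p)^t$. In that case, it freezes on the transition out of time $t+i$ with probability $p(1-p)^i$. So the conditional mean of the reward at time $t+m$ is
$$\frac12+\frac\Lambda4\Big(x_tu_{t+m}+b_t\sum_{i<m}\alpha_iu_{t+i}\Big).$$
If the process is frozen at time $t$, that reward is at most $1$, and selecting $(y,y')$ attains $1$. Hence the value is at most $c_0+\frac{p\Lambda}4\mathbb E\,\Phi$, where $c_0$ does not depend on the policy and
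$$\Phi:=\sum_{t\ge0}\omega_t\Big(x_tu_{t+m}+b_t\sum_{i<m}\alpha_iu_{t+i}\Big).$$
Equality holds for every deterministic policy that selects $(y,y')$ in frozen states.

The coefficient of $u_{\tau+m}$ in $\Phi$ is $\omega_\tau x_\tau+\sum_i\alpha_i\omega_{\tau+m-i}b_{\tau+m-i}$. The last sum has absolute value at most $\omega_\tau$. So, with the $b_t$ held fixed, replacing every $u_{\tau+m}$ by $x_\tau$ cannot decrease $\Phi$. Set $x_\tau:=1$ for $\tau<0$ and $Y_t:=\sum_i\alpha_ix_{t-m+i}$. We obtain
$$\Phi\le\sum_t\omega_t(1+b_tY_t).$$
The history-dependent policy with $u_{t+m}=x_t$ and $v_{t+m}=x_t\,\mathrm{sign}(Y_t)$ attains $\Phi=\sum_t\omega_t(1+|Y_t|)$. Every term $|Y_t|-b_tY_t$ is nonnegative. Therefore the controller's loss is at least
$$\frac{p\Lambda}{4}\,\omega_{4M}\sum_{t=m}^{2m-1}\big(\mathbb E|Y_t|-\mathbb E\,b_tY_t\big).\tag{4}$$
For $t\ge m$,
$$\mathbb E|Y_t|\ge\mathbb E\,x_{t-m}Y_t=\sum_i\alpha_i\lambda^i\ge\sum_i\alpha_i\beta^i=\frac{1+\beta^m}{1+\beta}\ge\frac12 .\tag{5}$$

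*Step 2: a small memory recalls little.* The variable $Z:=(z_m,x_m)$ takes at most $2K$ values. For $t\ge m$, the sign $b_t$ is a function of $Z$ and $x_{m+1},\dots,x_t$. By the Markov property, it is conditionally independent of $x_0,\dots,x_{m-1}$ given $Z$. So for $0\le\tau<m$,
$$\mathbb E\,b_tx_\tau\le e_\tau:=\mathbb E\big|\mathbb E[x_\tau\mid Z]\big| .$$
For each $i$, exactly $i$ of the indices $t-m+i$ with $m\le t<2m$ are at least $m$. Also $\sum_ii\alpha_i\le\beta/(1-\beta)\le\ell$. Hence
$$\sum_{t=m}^{2m-1}\mathbb E\,b_tY_t\le\ell+\sum_{\tau=0}^{m-1}e_\tau .$$

Let $\sigma_\tau(z)$ be the sign of $\mathbb E[x_\tau\mid Z=z]$. Then $\sum_\tau e_\tau\le\mathbb E\max_z\sum_\tau\sigma_\tau(z)x_\tau$.

We use the following maximal inequality (Boucheron et al., 2013, Sec. 2.5). If each of $N$ variables is a linear combination of independent uniform signs, with squared coefficients summing to at most $v$, then their maximum has mean at most $\sqrt{2v\ln N}$.

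Condition on the redraw times. They split $[0,m)$ into runs of lengths $n_1,n_2,\dots$ that carry independent uniform signs, so the inequality applies with $v=\sum_in_i^2$. Moreover,
$$\mathbb E\sum_in_i^2=\sum_{0\le\tau,\tau'<m}\lambda^{|\tau-\tau'|}\le2m\ell .$$
By Jensen's inequality,
$$\sum_{t=m}^{2m-1}\mathbb E\,b_tY_t\le\ell+2\sqrt{m\ell\ln(2K)} .\tag{6}$$

*Step 3: conclusion.* Suppose that $\ln(2K)\le M/(256\ell)$. Then each term on the right of (6) is at most $m/8$. By (5), the sum in (4) is at least $m/4\ge M/4$.

We have $\omega_{4M}=(1-1/M)^{8M}\ge2^{-16}$. Since $1-\beta\le2/\ell$ and $\beta^m\le1/2$, we also have $\Lambda\ge\ell/(4M)$. The loss is therefore at least $2^{-22}\ell/M\ge2\varepsilon$. So every $\varepsilon$-optimal controller has
$$\ln(2K)>\frac{M}{256\ell}\ge2^{-31}\min\{M,1/\varepsilon\}.\qquad∎$$

### D.2 Proof of Theorem 6.2

Let $W$ be the set of binary strings of length at most $N$, and let $n:=24N$. Choose $E:W\to\{0,1\}^n$ so that the images of distinct strings agree in at most $3n/4$ coordinates. Such a map exists: by Hoeffding's inequality, a random one fails with probability at most $2^{2N+1}e^{-n/8}<1$.

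**The MDP.** The states are an absorbing state *lose* and the triples $(c,i,b)\in\{0,1\}\times\{1,\dots,n\}\times\{0,1\}$. The actions are the pairs $(w,w')\in W^2$. An action *passes* in state $(c,i,b)$ if $E(w)_i=b$ and $w'\in\{w,wc\}$, where $wc$ denotes concatenation.

An action that does not pass leads to *lose*. After one that passes, $i$ is redrawn uniformly and $b$ becomes $E(w')_i$. The bit $c$ is kept if $w'=w$ and is redrawn uniformly otherwise. The reward is $1$ if the action passes and $|w|=N$, and is $0$ in all other cases.

Initially $c$ and $i$ are independent and uniform, and $b=E(\emptyset)_i$. The default action is $(\emptyset,\emptyset)$, and $H=32NM$.

*The optimal value.* A history-dependent policy can append each new bit $c$ when it first appears, and otherwise repeat its current string. It appends one bit every $m+1$ steps and never loses. Thus
$$V_m^*\ge\gamma^{N(m+1)}\ge1-2NM/H=15/16 .$$

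*The value of a controller.* Write $a_t=(w_t,w'_t)$, and call $a_t$ *inconsistent* if $w_t\ne w'_{t-1}$. The action $a_t$ is determined before the index $i$ in $s_t$ is drawn. So the first inconsistent action passes with probability at most $3/4$.

Draw the successive values of $c$ in advance, and let $X\in\{0,1\}^N$ list the first $N$ of them. If a reward is earned at time $t$ with no inconsistency so far, then $w_t=X$. But $a_t$ is a function of $(s_{t-m},z_{t-m})$, so $w_t$ lies in a fixed set of at most $SK$ strings. Since $X$ is uniform,
$$\mathbb E\,r(s_t,a_t)\le3/4+SK2^{-N}\qquad\text{for all }t\ge m.$$
A $\frac18$-optimal controller has value at least $13/16$, which forces $SK2^{-N}\ge1/16$. ∎

### D.3 Proof of Theorem 6.3

The agent will have to copy $m$ random signs and later repeat them. The environment checks one position at random. It has too few states to store that position, so it keeps a short fingerprint and rehashes it a logarithmic number of times.

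**Fingerprints.** Let $n:=\lceil\log_2(2m)\rceil$, and let $q\in[n^3,2n^3]$ be prime. Put
$$Y:=\{\bot\}\cup\big(\{0,\dots,n\}\times\mathbb F_q^2\big).$$
The first coordinate of $y\ne\bot$ is its *level*. An *object* is an element of the disjoint union of $\{\pm1\}$, $Y\setminus\{\bot\}$ and $\{0,\dots,3m+1\}$.

For large $m$ there are at most $q^n$ objects. Assign them distinct polynomials over $\mathbb F_q$ of degree less than $n$, and let $G(o)\subset\mathbb F_q^2$ be the graph of the polynomial of $o$. A *fingerprint* of $o$ is a uniform point of $G(o)$. For $o'\ne o$, it lies in $G(o')$ with probability less than $n/q$.

**The auditor.** For $0\le t<2m$, let $\nu_t$ be the exponent of $2$ in $t+1$. The auditor's move at time $t$, from $y\in Y$ on input $e\in\{\pm1\}$, is as follows.

- If $y=\bot$, it moves to $(\nu_t,\text{a fingerprint of }e)$ with probability $1/m$, and otherwise stays.
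- If $y$ has level at most $\nu_t$, it moves to $(\nu_t,\text{a fingerprint of }y)$.
- If $y$ has level above $\nu_t$, it stays.

After a draw at time $t$, the next draw is at time $t+2^{\nu_t}$ and has a strictly higher level. So a run contains at most $n+1$ draws.

**The MDP.** Actions are triples $(c,u,\hat y)\in\{0,\dots,3m\}\times\{\pm1\}\times Y$, where $c$ is the time claimed by the agent. The states are two absorbing states, *win* and *lose*, and the tuples
$$(x,y,u^-,\hat y^-,f)\in\{\pm1\}\times Y\times\{\pm1\}\times Y\times\mathbb F_q^2 .$$
There are $O(n^2q^6)=O(n^{20})$ states. Executing $(c,u,\hat y)$ leads to *lose* unless all of the following tests are passed.

1. $f\in G(c)$.
2. If $c=m$, then $\hat y=\bot$. If $c>m$, then $\hat y$ is a possible result of the auditor's move at time $c-m-1$ from $\hat y^-$ on input $u^-$.
3. If $c=3m$, then $\hat y=y$.

If the tests are passed and $c=3m$, the next state is *win*. If they are passed and $c<3m$, the state is updated as follows.

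- $y$ makes the auditor's move at time $c$, on input $x$ if $c<m$ and on input $u$ if $m\le c<2m$. It is unchanged if $c\ge2m$.
- $x$ becomes a fresh uniform sign if $c+1<m$, and becomes $1$ otherwise.
- $(u^-,\hat y^-)$ becomes $(u,\hat y)$, and $f$ becomes a fresh fingerprint of $c+1$.

The initial state is $(x_0,\bot,1,\bot,f_0)$, with $x_0$ uniform and $f_0$ a fingerprint of $0$. The default actions are $\bar a_t=(\min\{t,3m\},1,\bot)$. The reward is $1$ in *win* and $0$ elsewhere, and $\gamma=1-1/m$.

Write the selection made at time $t$ as $a_{t+m}=(c_{t+m},u_{t+m},\hat y_t)$. Put $e_t:=x_t$ for $t<m$ and $e_t:=u_t$ for $t\ge m$. The policy that selects $(t+m,e_t,y_t)$ at each time $t\le2m$ passes every test and reaches *win* at time $3m+1$. Thus
$$V_m^*\ge\gamma^{2m+1}\ge1/32 .$$
Now fix a controller with $K\le2^{m/2}$.

*Step 1: collisions are rare.* Call $a_t$ *mistimed* if $c_t\ne t$. Put $\hat o_t:=u_{t+m}$ if $\hat y_t=\bot$, and $\hat o_t:=\hat y_t$ otherwise. Let $\mathcal C$ be the event that one of the following occurs.

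- The first mistimed action passes test 1.
- At some time $t<2m$, with none of $a_0,\dots,a_t$ mistimed, the auditor draws a fingerprint of an object $o\ne\hat o_t$, and it lies in $G(\hat o_t)$.

In each case, both objects being compared are determined before the fingerprint is drawn. There is at most one comparison of the first kind and at most $n+1$ of the second. So
$$\mathbb P(\mathcal C)\le(n+2)n/q=O(1/n).$$

*Step 2: winning runs outside $\mathcal C$.* Such a run executes no mistimed action before winning. It therefore wins at time $3m+1$, with $\hat y_{2m}=y_{2m}$. It also has two further properties.

**(a)** If $y_{2m}=\bot$, then $\hat y_t=\bot$ for all $t\le2m$.

**(b)** If $y_t=\hat y_t=\bot$ and $y_{t+1}\ne\bot$, then $u_{t+m}=e_t$.

Property (a) follows from test 2, because no move returns to $\bot$.

For (b), suppose that $u_{t+m}\ne e_t$. The fingerprint in $y_{t+1}$ then lies outside $G(u_{t+m})$, so test 2 forces $\hat y_{t+1}\ne y_{t+1}$. We show that this difference persists. Assume that $y_i\ne\bot$ and $\hat y_i\ne y_i$ for some $i<2m$.

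- If $y_i$ has level above $\nu_i$, then $y_{i+1}=y_i$. Meanwhile $\hat y_{i+1}$ either equals $\hat y_i$ or has level $\nu_i$. So the two differ.
- Otherwise $y_{i+1}$ has level $\nu_i$. Its fingerprint lies outside $G(\hat o_i)$, since $\hat o_i\ne y_i$. Any permitted $\hat y_{i+1}$ of level $\nu_i$ has its fingerprint in $G(\hat o_i)$. So the two differ again.

Hence $\hat y_{2m}\ne y_{2m}$, a contradiction.

*Step 3: the controller makes many mistakes.* Draw in advance the signs $x_0,\dots,x_{m-1}$, a fingerprint $f_t$ of each time $t$, and the auditor's coins of bias $1/m$. Put $x_t:=1$ for $t\ge m$. The real run uses these variables until a mistimed action is executed. Let $\sigma$ be the first time whose coin succeeds.

Define a *reference run* by feeding the controller the states
$$s_t^\circ:=(x_t,\bot,u^\circ_{t-1},\bot,f_t),\qquad0\le t<2m .$$
Here $u_t^\circ:=1$ for $t<m$, and $u^\circ_{t+m}$ is the sign that the controller selects at time $t$ of this run. The reference run is independent of $\sigma$.

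Call its selection at time $t$ *irregular* if it is not of the form $(t+m,\cdot,\bot)$. By induction, for $t<2m$, the real run has $s_t=s_t^\circ$ and makes the same selection, provided that $t\le\sigma$ and no earlier selection was irregular.

Define the set of mistakes
$$\Delta:=\{t<m:u^\circ_{t+m}\ne x_t\}\cup\{m\le t<2m:u^\circ_{t+m}\ne u_t^\circ\}.$$
Fix the fingerprints $f_t$. We claim that $\Delta$ and the reference memory $z^\circ_m$ determine $x_0,\dots,x_{m-1}$.

Proceed through $t=m,\dots,2m-1$, starting from $u^\circ_{m-1}=1$. Knowing $z^\circ_t$ and $u^\circ_{t-1}$, we know $s_t^\circ$, and hence $z^\circ_{t+1}$ and $u^\circ_{t+m}$. Whether $t\in\Delta$ then gives $u^\circ_t$. Finally, $u_m^\circ,\dots,u^\circ_{2m-1}$ and $\Delta\cap[0,m)$ give the signs $x_t$. This proves the claim.

Let $h_2$ be the binary entropy function, so that $2h_2(1/32)<0.41$. For large $m$, the claim gives
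$$\mathbb P(|\Delta|\le m/16)\le2^{-m}K\sum_{i\le m/16}\binom{2m}{i}\le2^{-m/2+2mh_2(1/32)}\le\frac12 .$$

*Step 4: a mistake is caught with constant probability.* Let $\mathcal F$ be the union of two events:

- the reference run has an irregular selection, and $\sigma\ge2m$;
- it has no irregular selection, and $\sigma\in\Delta$.

We have $\mathbb P(\sigma\ge2m)\ge1/16$, and $\mathbb P(\sigma=t)\ge1/(16m)$ for $t<2m$. So, given any reference run with $|\Delta|>m/16$, the event $\mathcal F$ has probability at least $1/256$. Therefore $\mathbb P(\mathcal F)\ge1/512$.

No run in $\mathcal F\setminus\mathcal C$ wins. In the first case, the real run also makes the first irregular selection, which is either mistimed or violates (a). In the second case, it violates (b) at $t=\sigma$.

The controller's value is thus at most $\gamma^{2m+1}(1-1/512)+\mathbb P(\mathcal C)$. Its loss is at least $2^{-14}-O(1/n)$, which exceeds $2^{-15}$ for large $m$. ∎
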